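\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\MC}{\mathcal{MC}}
\newcommand{\SR}{\mathcal{SR}}
\newcommand{\TA}{\mathcal{TA}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bF}{\mathbf{F}}

\DeclareMathOperator\conv{conv}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\rk{rk}
\DeclareMathOperator\re{Re}

\begin{document}

\title{Trigonometric approximations of all complex cut polytopes are star-like, with a unique center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Gaussian rounding maps the set of correlation matrices onto an inner approximation of the Max-Cut polytope. Ageron showed that this set is star-like, as Hirschfeld had conjectured. We extend the theorem from signs to \(m\)-th roots of unity for every \(m\), which covers Max-3-Cut, and to real or complex unit vectors of every dimension. We then study the centers of these sets. For matrices of size at least four, the identity is the only center for Max-Cut, for all roots of unity and for the circle. For higher-dimensional spheres, the centers contain a ball whose radius does not depend on the size. In contrast, the set given by Frieze--Jerrum rounding into \(k\) parts is star-like only for \(k \leqslant 3\).
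\end{abstract}

Keywords: Max-Cut polytope, Complex cut polytope, Trigonometric approximation, Positivity preservers

MSC 2020: 90C20, 90C22, 90C27, 52A30

\section{Introduction}

Let \(U_m\) be the group of \(m\)-th roots of unity and let \(A\) be a Hermitian matrix of size \(n\). The problem
\begin{equation}
	\max_{x \in U_m^n} x^* A x
	\label{eqn:problem}
\end{equation}
contains Max-Cut for \(m = 2\) and Max-3-Cut for \(m = 3\) \cite{GW}. It amounts to linear optimization over the \textit{complex cut polytope} \cite{SSA}
\[
	\MC_m = \conv \{ x x^* ~|~ x \in U_m^n \}.
\]

For \(\K = \R\) or \(\C\), write \(D = \{ z \in \K ~|~ |z| \leqslant 1 \}\) and
\[
	\SR = \{ X \in \K^{n \times n} ~|~ X \succeq 0,~ \diag X = 1 \}.
\]
A bold letter will denote the element-wise action of a function on matrices. To round \(X \in \SR\), one draws a centered Gaussian vector with covariance \(X\), circularly symmetric if \(\K = \C\), and moves each coordinate to the nearest feasible value. The expected Gram matrix of the result is \(\bF(X)\) for some function \(F : D \to D\). The associated \textit{trigonometric approximation} is the compact set
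\[
	\TA = \{ \bF(X) ~|~ X \in \SR \}.
\]
We consider the two standard families of roundings.

In the \textit{cyclic case}, \(\K = \C\) and the coordinates are rounded to \(U_m\), with \(m \geqslant 3\). The function \(F\) was computed by Goemans and Williamson \cite{GW} for \(m = 3\) and by Zhang and Huang \cite{ZH} in general:
\begin{equation}
	F(z) = \kappa \sum_{\gamma \in U_m} \gamma \, \varphi(\re(\bar\gamma z)),
	\qquad \varphi(x) = \arccos^2(-x) - \frac{\pi^2}{4},
	\label{eqn:cyclic}
\end{equation}
where \(\kappa = m \sin^2(\pi/m) / (2\pi^2)\). The constant \(\pi^2/4\) does not affect the sum and gives \(\varphi(0) = 0\). The set \(\TA\) lies in \(\MC_m\) and contains its vertices, so (\ref{eqn:problem}) is also a linear problem over \(\TA\).

In the \textit{spherical case}, one takes \(r \geqslant 1\) independent copies of the Gaussian vector and normalizes the resulting \(n\) points of \(\K^r\). Then \(\TA\) lies in \(\conv \{ X \in \SR ~|~ \rk X \leqslant r \}\). Put \(d = r \dim_\R \K\). By a formula of Bri\"et, de Oliveira Filho and Vallentin \cite[Lemma 2.1]{BOV}, due to Haagerup \cite{Haagerup} for \(d = 2\),
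\begin{equation}
	F(z) = z \, h(|z|^2), \qquad
	h(x) = \frac{2}{d} \, \frac{\Gamma(\frac{d+1}{2})^2}{\Gamma(\frac{d}{2})^2} \;
	{}_2F_1\!\left(\tfrac12, \tfrac12; \tfrac{d}{2} + 1; x\right).
	\label{eqn:spherical}
\end{equation}
The cited formula is for \(\K = \R\). The complex one follows by rotating \(z\) to the real axis and identifying \(\C^r\) with \(\R^{2r}\). The choice \(\K = \C\), \(r = 1\) corresponds to \(m = \infty\) in (\ref{eqn:problem}). The choice \(d = 1\) corresponds to \(m = 2\). It gives \(F(x) = \frac{2}{\pi} \arcsin x\) and the approximation of the Max-Cut polytope used by Nesterov \cite{Nesterov}.

A point \(C\) of a set is a \textit{center} if the set contains every segment from \(C\) to one of its points. A set with a center is \textit{star-like}. For \(d = 1\), Hirschfeld \cite[Section 4.3]{Hirschfeld} conjectured that the identity \(I\) is a center of \(\TA\), and Ageron \cite{Ageron} proved it. The same statement appears in recent work of Hansen \cite[Proposition 3]{Hansen} on the volume of this set. We know of no earlier result on the star-likeness of the other sets, or on centers other than \(I\).

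We show that \(I\) is a center of \(\TA\) in all cyclic and spherical cases. For \(n \geqslant 4\) we also decide in each case whether it is the only center. In particular, this determines all centers of Hirschfeld's original set.

\section{Extension of Hirschfeld's conjecture}

This section states the results and reduces star-likeness to a positivity property. Unless stated otherwise, \(F\) is any of the functions (\ref{eqn:cyclic}) and (\ref{eqn:spherical}). We check in Lemma \ref{lemma:basic} that \(F\) is injective, commutes with conjugation, fixes \(0\) and \(1\), and is a local diffeomorphism for \(|z| < 1\).

Following Hirschfeld, we consider
\[
	F_\lambda(z) = F^{-1}(\lambda F(z)), \qquad \lambda \in [0, 1].
\]

\begin{lemma}
\label{lemma:pospres}
For every \(\lambda \in [0,1]\), the function \(F_\lambda\) is defined on all of \(D\), and \(\bF_\lambda(X) \succeq 0\) for all \(X \in \SR\).
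\end{lemma}

For \(d = 1\) this is the lemma of \cite{Ageron}. There \(F_\lambda(x) = \sin(\lambda \arcsin x)\), and a linear differential equation gives its Taylor coefficients. In general we have no formula for \(F^{-1}\), and (\ref{eqn:cyclic}) is a map of the plane which is neither radial nor holomorphic. We work instead with the generator of the semigroup \((F_\lambda)\). In the cyclic case we express it through the hitting distribution of a random walk on \(\mathbb{Z}/m\mathbb{Z}\).

Lemma \ref{lemma:pospres} gives the main theorem. Interiors are taken in the affine space of Hermitian matrices over \(\K\) with unit diagonal.

\begin{theorem}
\label{thm:star}
In every cyclic and spherical case, and for every \(n\), the set \(\TA\) is star-like with center \(I\). Moreover, \(\lambda Y + (1 - \lambda) I\) is an interior point of \(\TA\) for all \(Y \in \TA\) and \(\lambda \in [0, 1)\).
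\end{theorem}

\begin{proof}[\textsc{Proof.}]
Let \(Y = \bF(X)\) with \(X \in \SR\), and let \(\lambda < 1\). The number \(F_\lambda(1) \in D\) is real and differs from \(1\). By Lemma \ref{lemma:pospres},
\[
	X' = \bF_\lambda(X) + (1 - F_\lambda(1)) I
\]
is positive definite. It has unit diagonal and \(\bF(X') = \lambda Y + (1 - \lambda) I\). Its off-diagonal entries have modulus less than \(1\), so \(\bF\) maps a small neighborhood of \(X'\), contained in \(\SR\), onto a neighborhood of \(\bF(X')\).
\end{proof}

Thus every ray from \(I\) meets the boundary of \(\TA\) exactly once. The next theorem concerns the other centers. We write \(\|\cdot\|\) for the operator norm.

\begin{theorem}
\label{thm:centers}
\leavevmode
\begin{enumerate}
\item[(i)] Let \(n \geqslant 4\). In every cyclic case, and in the spherical cases with \(d \leqslant 2\), the only center of \(\TA\) is \(I\).
\item[(ii)] In the spherical cases with \(d \geqslant 3\), put \(a = h(0)\) and \(b = \frac{d-2}{d-1}\). For every \(n\), each Hermitian \(C \in \K^{n \times n}\) with unit diagonal and
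\[
	\|C - I\| \leqslant R_d := \frac{ab}{3 - a - ab}
\]
is a center of \(\TA\).
\end{enumerate}
\end{theorem}

For \(d = 1\) and \(n \leqslant 3\), the set \(\TA\) is the Max-Cut polytope itself (see, e.g., \cite[Section 3]{Hansen}), so all its points are centers. Hence the condition \(n \geqslant 4\) cannot be dropped from (i). In (ii) we have \(0 < a, b < 1\), so \(0 < R_d < 1\). Stirling's formula shows that \(R_d \to 1\) as \(d \to \infty\). This is asymptotically optimal, since for \(n \geqslant 2\) no ball of radius greater than \(1\) around \(I\) fits in \(\SR\).

Star-likeness is not shared by all Gaussian roundings. The rounding of Frieze and Jerrum \cite{FJ} for Max-\(k\)-Cut takes \(k\) independent copies of the real Gaussian vector and assigns each index to the copy in which its coordinate is largest. Let \(s_k(x)\) be the probability that two indices with correlation \(x\) are assigned to the same copy. We apply this rounding to all of \(\SR\), without the additional constraints \(X_{ij} \geqslant -1/(k-1)\) of \cite{FJ}.

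\begin{theorem}
\label{thm:FJ}
Let \(\K = \R\), \(n \geqslant 4\) and \(k \geqslant 2\). The set \(\{ \mathbf{s}_k(X) ~|~ X \in \SR \}\) is star-like if and only if \(k \leqslant 3\).
\end{theorem}

\section{Proof of the extension}

The goal of this section is Lemma \ref{lemma:pospres}. We begin with the elementary properties of \(F\). Set \(U = U_m\) in the cyclic case and \(U = \{-1, 1\}\) in the spherical case. We denote by \(dF_z\) the real differential of \(F\) at \(z\).

\begin{lemma}
\label{lemma:basic}
The function \(F\) is a homeomorphism from \(D\) onto \(F(D)\). It satisfies \(F(0) = 0\), \(F(1) = 1\), \(F(\bar z) = \overline{F(z)}\) and \(F(\gamma z) = \gamma F(z)\) for \(\gamma \in U\). For \(|z| < 1\) it is smooth and \(dF_z\) is invertible. The map \(dF_0\) is multiplication by a number \(a > 0\).
\end{lemma}

\begin{proof}[\textsc{Proof.}]
We have \(F(1) = 1\) because rounded values have norm one. The other identities, continuity and smoothness follow from (\ref{eqn:cyclic}) and (\ref{eqn:spherical}). In the spherical case the Taylor coefficients of \(h\) are positive with sum \(1\). So \(F\) is a radial homeomorphism of \(D\) onto itself and a diffeomorphism of its interior, and \(a = h(0)\).

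In the cyclic case, \(\varphi'(-\cos\theta) = 2\theta / \sin\theta \geqslant 2\) for \(0 < \theta < \pi\). Write \(z_\gamma = \re(\bar\gamma z)\). Since \(m \geqslant 3\), we have \(\sum_\gamma \gamma^2 = 0\), whence \(\sum_\gamma \gamma z_\gamma = mz/2\) and \(\sum_\gamma z_\gamma^2 = m|z|^2/2\). For \(z, w \in D\) we get
\begin{equation}
\begin{split}
	\re\big( (F(z) - F(w)) \, \overline{(z - w)} \big)
	&= \kappa \sum_{\gamma} (\varphi(z_\gamma) - \varphi(w_\gamma)) (z_\gamma - w_\gamma) \\
	&\geqslant \kappa m |z - w|^2.
\end{split}
	\label{eqn:monotone}
\end{equation}
Thus \(|F(z) - F(w)| \geqslant \kappa m |z - w|\), so \(F\) is a homeomorphism onto its image and \(dF_z\) is invertible. Finally, \(\varphi'(0) = \pi\) gives \(a = \pi \kappa m / 2\).
\end{proof}

Let \(\PP\) be the class of power series, in one variable \(x\) or in \(z\) and \(\bar z\), which have no constant term and whose coefficients are nonnegative with sum at most \(1\). The first assertion below is Kaluza's theorem \cite{Kaluza}. The second is a simple consequence for which we claim no novelty.

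\begin{lemma}
\label{lemma:kaluza}
Let \(g(x) = \sum_{k \geqslant 0} g_k x^k\) converge on \((-1, 1)\), with \(g_k > 0\) and \(g_{k+1}/g_k\) nondecreasing. Then \(g_0 / g = 1 - q\) with \(q \in \PP\). If moreover \(0 = u_0 \leqslant u_1 \leqslant \dots \leqslant 1\), then \(\big(\sum_k u_k g_k x^k\big) / g(x) \in \PP\).
\end{lemma}

\begin{proof}[\textsc{Proof.}]
Define \(q_1, q_2, \dots\) by \(g_k = \sum_{j=1}^k q_j g_{k-j}\) for \(k \geqslant 1\). Then \(q_1 > 0\) and
\[
	g_0 q_{k+1} = \sum_{j=1}^k q_j g_{k-j} \left( \frac{g_{k+1}}{g_k} - \frac{g_{k+1-j}}{g_{k-j}} \right)
	\qquad (k \geqslant 1).
\]
By induction \(q_k \geqslant 0\), and therefore \(q_k \leqslant g_k / g_0\). So \(q = \sum_{k \geqslant 1} q_k x^k\) converges on \((-1,1)\) and \((1 - q) g = g_0\). In particular \(q < 1\) on \([0, 1)\), which gives \(q \in \PP\).

The coefficient of \(x^k\) in \((1 - q) \sum_j u_j g_j x^j\) is \(\sum_{j=1}^k (u_k - u_{k-j}) q_j g_{k-j}\). It is nonnegative and vanishes for \(k = 0\). The quotient in the statement is at most \(1\) on \([0, 1)\), so it belongs to \(\PP\).
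\end{proof}

The next lemma is the main step.

\begin{lemma}
\label{lemma:generator}
There is a series \(P(z) = \sum_{j,k} p_{jk} z^j \bar z^k\) in \(\PP\) such that
\begin{equation}
	dF_z(z - P(z)) = F(z) \qquad \text{for } |z| < 1.
	\label{eqn:generator}
\end{equation}
\end{lemma}

\begin{proof}[\textsc{Proof in the spherical case.}]
Write \(h = \sum h_k x^k\), and let \(g = \sum g_k x^k\) with \(g_k = (2k+1) h_k\). Then \(dF_z(z) = z \, g(|z|^2)\). The ratios
\begin{equation}
	\frac{h_{k+1}}{h_k} = \frac{k + \frac12}{k + 1} \cdot \frac{k + \frac12}{k + 1 + \frac{d}{2}},
	\qquad
	\frac{g_{k+1}}{g_k} = \frac{k + \frac12}{k + 1} \cdot \frac{k + \frac32}{k + 1 + \frac{d}{2}}
	\label{eqn:ratios}
\end{equation}
are nondecreasing because \(d \geqslant 1\). Lemma \ref{lemma:kaluza} with \(u_k = 2k/(2k+1)\) gives \(1 - h/g \in \PP\). We can therefore take
\begin{equation}
	P(z) = z \left( 1 - \frac{h(|z|^2)}{g(|z|^2)} \right),
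	\label{eqn:Pspherical}
\end{equation}
which satisfies (\ref{eqn:generator}).
\end{proof}

\begin{proof}[\textsc{Proof in the cyclic case.}]
\textit{Step 1: one variable.} The function \(g = \varphi'\) satisfies \((1 - x^2) g' - x g = 2\) and \(g(0) = \pi\). Hence its coefficients obey \(g_0 = \pi\), \(g_1 = 2\) and \((k+1) g_{k+1} = k g_{k-1}\) for \(k \geqslant 1\). This is the Wallis recurrence, so
\[
	g_k = 2 \int_0^{\pi/2} \sin^k t \, dt.
\]
The Cauchy--Schwarz inequality gives \(g_k^2 \leqslant g_{k-1} g_{k+1}\). By Lemma \ref{lemma:kaluza} with \(u_k = k/(k+1)\), there are \(p, q \in \PP\) such that, on \((-1,1)\),
\begin{equation}
	\varphi'(x) = \frac{\pi}{1 - q(x)}, \qquad \varphi'(x) \, (x - p(x)) = \varphi(x).
	\label{eqn:pq}
\end{equation}

\textit{Step 2: circulant matrices.} Let \((e_j)\) be the standard basis of \(\C^m\), indexed by \(\mathbb{Z}/m\mathbb{Z}\). Let \(S e_j = e_{j+1}\) and
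\[
	M(z) = \tfrac12 (z S + \bar z S^{-1}).
\]
These Hermitian matrices have the common orthogonal eigenvectors \((\gamma^j)_j\), \(\gamma \in U_m\), with eigenvalues \(\re(\bar\gamma z)\). A matrix with these eigenvectors and with eigenvalues \(\ell_\gamma\) has \((1,0)\) entry \(\frac1m \sum_\gamma \gamma \ell_\gamma\). Write \(M = M(z)\). For \(|z| < 1\) and \(u \in \C\), formula (\ref{eqn:cyclic}) and its derivative become
\begin{equation}
	F(z) = \kappa m \, \big[ \varphi(M) e_0 \big]_1,
	\qquad
	dF_z(u) = \kappa m \, \big[ \varphi'(M) M(u) e_0 \big]_1.
	\label{eqn:circulant}
\end{equation}
The vector \(M(u) e_0 = \frac12 (u e_1 + \bar u e_{-1})\) is supported on the two distinct indices \(\pm 1\). In view of (\ref{eqn:pq}), we want to replace \(p(M) e_0\) by such a vector without changing the coordinate of index \(1\) of its image under \(\varphi'(M)\). Since \(\varphi'(M) = \pi (I - q(M))^{-1}\) has the form of a Green matrix, we can borrow the classical balayage construction for Markov chains \cite{KSK}, which stops the chain at its first visit to \(\{-1, 1\}\).

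\textit{Step 3: definition of \(P\).} Let \(\Pi\) be the orthogonal projection onto the span of \(e_1\) and \(e_{-1}\), and let \(\Pi' = I - \Pi\). For \(z \in D\), put
\[
	Q = q(M), \qquad \eta_k = (Q \Pi')^k p(M) e_0, \qquad \nu = \sum_{k \geqslant 0} \Pi \eta_k.
\]
Each coordinate of \(\eta_k\) is a power series in \(z, \bar z\) with nonnegative coefficients and no constant term. The sum of its coefficients is its value at \(z = 1\). At that point \(M\) is doubly stochastic, so \(Q\) is nonnegative with column sums at most \(1\). Hence, at \(z = 1\),
\[
	\|\eta_0\|_1 \leqslant 1, \qquad \|\eta_{k+1}\|_1 \leqslant \|\Pi' \eta_k\|_1 = \|\eta_k\|_1 - \|\Pi \eta_k\|_1.
\]
Summing over \(k\) gives \(\nu_1(1) + \nu_{-1}(1) \leqslant 1\). In particular, the series defining \(\nu\) converges absolutely on \(D\).

The antilinear map \((v_j)_j \mapsto (\overline{v_{-j}})_j\) commutes with \(M\) and \(\Pi\) and fixes \(e_0\). Since \(p\) and \(q\) have real coefficients, it also fixes \(\nu\). Thus \(\nu_{-1} = \overline{\nu_1}\), and in particular \(\nu_1(1) \leqslant \frac12\). Setting \(P = 2 \nu_1\), we obtain
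\[
	P \in \PP, \qquad M(P(z)) e_0 = \nu.
\]

\textit{Step 4: verification.} Let \(|z| < 1\). Then \(\|Q\| \leqslant q(|z|) < 1\), so \(\eta = \sum_k \eta_k\) converges. It satisfies \(\Pi \eta = \nu\) and
\[
	p(M) e_0 = \eta - Q \Pi' \eta = \nu + (I - Q) \Pi' \eta.
\]
Multiplying by \(\varphi'(M) = \pi (I - Q)^{-1}\) gives
\[
	\varphi'(M) p(M) e_0 = \varphi'(M) \nu + \pi \, \Pi' \eta,
\]
and the last term vanishes at the index \(1\). By (\ref{eqn:circulant}) and (\ref{eqn:pq}),
\begin{align*}
	dF_z(z - P(z)) &= \kappa m \big[ \varphi'(M) (M e_0 - \nu) \big]_1 \\
	&= \kappa m \big[ \varphi'(M) (M - p(M)) e_0 \big]_1 = F(z). \qedhere
\end{align*}
\end{proof}

It remains to integrate the vector field \(P(z) - z\). We use the usual iteration for the backward equation of a Markov branching process \cite{AN}.

\begin{proof}[\textsc{Proof of Lemma \ref{lemma:pospres}.}]
Fix \(\rho \in (0, 1)\). Since \(P \in \PP\), it maps \(\rho D\) into itself and is Lipschitz there, with some constant \(L\). For \(z \in \rho D\) and \(t \geqslant 0\), let \(w_0(t, z) = 0\) and
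\[
	w_{k+1}(t, z) = e^{-t} z + \int_0^t e^{s-t} P(w_k(s, z)) \, ds.
\]
By induction, \(w_k(t,z) \in \rho D\) and \(|w_{k+1} - w_k| \leqslant (Lt)^k / k!\). So \(w_k\) converges, locally uniformly in \(t\), to a solution of
\[
	\partial_t w = P(w) - w, \qquad w(0, z) = z,
\]
with values in \(\rho D\). By (\ref{eqn:generator}) we have \(\partial_t F(w) = -F(w)\), hence \(F(w(t, z)) = e^{-t} F(z)\). For \(\lambda = e^{-t}\), the function \(F_\lambda\) is therefore defined on \(\rho D\) and equals \(w(t, \cdot)\).

If \(Z \succeq 0\) has entries in \(D\), then its element-wise conjugate is also positive semidefinite, and the Schur product theorem gives \(\mathbf{P}(Z) \succeq 0\). For \(X \in \SR\), it follows by induction that all matrices \((w_k(t, \rho X_{ij}))_{ij}\) are positive semidefinite. In the limit, \(\bF_\lambda(\rho X) \succeq 0\).

Now let \(\rho \to 1\). Since \(F(D)\) is compact and \(F^{-1}\) is continuous on it, \(F_\lambda\) is defined and continuous on \(D\), and \(\bF_\lambda(X) \succeq 0\). This covers \(0 < \lambda \leqslant 1\), and \(F_0 = 0\).
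\end{proof}

\section{Proofs of the results on centers}

We now prove Theorems \ref{thm:centers} and \ref{thm:FJ}. In the spherical case we keep the series \(g\) and \(h\) of (\ref{eqn:ratios}). We have \(g(x) = a \cdot {}_2F_1(\frac12, \frac32; \frac{d}{2} + 1; x)\), and \(g_k\) has exact order \(k^{-d/2}\). Together with Gauss's summation formula, this gives
\begin{equation}
	g(1) = \infty \quad (d \leqslant 2), \qquad g(1) = \frac{d-1}{d-2} \quad (d \geqslant 3).
	\label{eqn:gauss}
\end{equation}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:centers}} (i).]
For \(z \in D\) put \(\delta = |1 - F(z)|\). We first claim that
\begin{equation}
	1 - \re z = o(\delta) \qquad \text{as } \delta \to 0.
	\label{eqn:flat}
\end{equation}
In the spherical case, the derivative of \(F\) on \([0,1)\) is \(g(t^2)\), which tends to infinity at \(1\) by (\ref{eqn:gauss}). Since \(1 - F(|z|) \leqslant \delta\), we get \(1 - |z| = o(\delta)\). Also \(\arg z = \arg F(z) = O(\delta)\), and (\ref{eqn:flat}) follows.

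In the cyclic case, (\ref{eqn:monotone}) with \(w = 1\) gives \(|1 - z| \leqslant \delta / (\kappa m)\). All terms of the sum in (\ref{eqn:monotone}) are nonnegative. Keeping only \(\gamma = 1\) and writing \(x = \re z = \cos\theta\) with \(\theta \in [0, \pi]\), we get
\[
	\kappa \, (\varphi(1) - \varphi(x)) (1 - x) \leqslant \delta |1 - z| \leqslant \frac{\delta^2}{\kappa m}.
\]
Here \(\varphi(1) - \varphi(x) = \theta (2\pi - \theta) \geqslant \pi \sqrt{1 - x}\). So \(1 - x = O(\delta^{4/3})\), which proves the claim.

Let \(C\) be a center and let \(\sigma, \tau \in U\). Consider the block diagonal matrix
\[
	X = \begin{pmatrix} 1 & \sigma \\ \bar\sigma & 1 \end{pmatrix} \oplus
	\begin{pmatrix} 1 & \tau \\ \bar\tau & 1 \end{pmatrix} \oplus I_{n-4}.
\]
It lies in \(\SR\) and \(\bF(X) = X\). Hence for every \(\varepsilon \in [0, 1]\) there is \(X^\varepsilon \in \SR\) with \(\bF(X^\varepsilon) = (1 - \varepsilon) X + \varepsilon C\). Let \(u = e_1 - \bar\sigma e_2\) and \(v = e_3 - \bar\tau e_4\) in \(\K^n\). Since \(F(\bar\sigma X^\varepsilon_{12}) = \bar\sigma F(X^\varepsilon_{12}) = 1 + O(\varepsilon)\), the claim gives
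\[
	u^* X^\varepsilon u = 2 - 2 \re(\bar\sigma X^\varepsilon_{12}) = o(\varepsilon).
\]
Likewise \(v^* X^\varepsilon v = o(\varepsilon)\). As \(X^\varepsilon \succeq 0\), the Cauchy--Schwarz inequality yields \(u^* X^\varepsilon v = o(\varepsilon)\).

For \(i \in \{1, 2\}\) and \(j \in \{3, 4\}\), Lemma \ref{lemma:basic} gives \(X^\varepsilon_{ij} = F^{-1}(\varepsilon C_{ij}) = \varepsilon C_{ij} / a + o(\varepsilon)\). Therefore
\[
	0 = u^* C v = C_{13} - \bar\tau C_{14} - \sigma C_{23} + \sigma \bar\tau C_{24}.
\]
Averaging over \(\sigma, \tau \in U\) gives \(C_{13} = 0\). After a permutation of the indices, the argument applies to every off-diagonal entry. Thus \(C = I\).
\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:centers}} (ii).]
By (\ref{eqn:ratios}) and Lemma \ref{lemma:kaluza}, we can write \(a/g = 1 - q\) and \(a/h = 1 - \tilde q\) with \(q, \tilde q \in \PP\). From (\ref{eqn:gauss}) and \(h(1) = 1\) we get \(q(1) = 1 - ab\) and \(\tilde q(1) = 1 - a\). Similarly, (\ref{eqn:Pspherical}) gives \(P(1) = 1 - b\).

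The map \(dF_z\) multiplies the radial direction by \(g(|z|^2)\) and, if \(\K = \C\), the tangential direction by \(h(|z|^2)\). So over either field \(dF_z^{-1}(u) = \alpha(z) u + \beta(z) \bar u\), where
\[
	\alpha(z) = \frac{2 - (q + \tilde q)(|z|^2)}{2a}, \qquad
	\beta(z) = \frac{z^2}{2a} \cdot \frac{(\tilde q - q)(|z|^2)}{|z|^2}.
\]
Both are power series in \(z, \bar z\). The absolute values of all their coefficients add up to at most
\[
	\frac{1 + q(1) + \tilde q(1)}{a} = \frac{3 - a - ab}{a} = \frac{b}{R_d}.
\]
Schur's inequality \cite{Schur} states that \(\|N \circ E\| \leqslant \|E\|\) for \(N \in \SR\) and any matrix \(E\), where \(\circ\) is the element-wise product. Each monomial \(z^j \bar z^k\), applied element-wise, maps \(\SR\) into itself. Hence for \(X \in \SR\) and \(E = C - I\), the matrix \(B(X)\) with entries \(\alpha(X_{ij}) E_{ij} + \beta(X_{ij}) \overline{E_{ij}}\) satisfies
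\begin{equation}
	\|B(X)\| \leqslant b \, \|E\| / R_d.
	\label{eqn:schur}
\end{equation}

Since \(\TA\) is closed, it suffices to prove that
\[
	Y(t) = e^{-t} \bF(X_0) + (1 - e^{-t}) C \in \TA \qquad (t \geqslant 0)
\]
when \(\|E\| < R_d\) and \(X_0 \in \SR\) is positive definite. The off-diagonal entries of \(Y(t)\) have modulus less than \(1\), so \(X(t) = \bF^{-1}(Y(t))\) is a smooth curve of Hermitian matrices with unit diagonal. From \(Y' = C - Y\) and (\ref{eqn:generator}),
\[
	X' = -X + \mathbf{P}(X) + b I + B(X).
\]
On the diagonal both sides vanish, because \(P(1) = 1 - b\) and \(E_{ii} = 0\).

Suppose that \(X(t)\) becomes singular, and let \(t_0 > 0\) be the first such time. Then \(X(t_0) \in \SR\). Let \(v\) be a unit vector in its kernel. As \(v^* X(t) v > 0\) for \(t < t_0\), we have \(v^* X'(t_0) v \leqslant 0\). But \(\mathbf{P}(X(t_0)) \succeq 0\) and (\ref{eqn:schur}) give
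\[
	v^* X'(t_0) v \geqslant b - b \, \|E\| / R_d > 0,
\]
a contradiction. So \(X(t)\) stays positive definite and \(Y(t) \in \TA\).
\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:FJ}.}]
For \(k = 2\) we have \(s_2 = (1 + F)/2\) with \(F = \frac{2}{\pi} \arcsin\), and Theorem \ref{thm:star} applies. For \(k = 3\), project \(\R^3\) onto the plane orthogonal to \((1,1,1)\). Choosing the largest coordinate then becomes rounding to \(U_3\). With \(F\) as in (\ref{eqn:cyclic}) for \(m = 3\), this gives \(F(x) = s_3(x) - \frac12 (1 - s_3(x))\) for real \(x\). The matrix \(X'\) in the proof of Theorem \ref{thm:star} is real when \(X\) is real. So \(\mathbf{s}_3(I)\) is a center.

Let \(k \geqslant 4\). Take independent standard Gaussian vectors \(\xi, \zeta\) in \(\R^k\) and put \(\eta = x \xi + \sqrt{1 - x^2} \, \zeta\). Then
\[
	s_k(x) = k \, \mathbb{P}\big( \xi_1 - \xi_j \geqslant 0 \text{ and } \eta_1 - \eta_j \geqslant 0 \text{ for } j = 2, \dots, k \big).
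\]
This function is continuous on \([-1, 1]\), and \(s_k(-1) = 0\). For \(|x| < 1\), the probability is an orthant probability of a nondegenerate Gaussian vector. The only covariances that depend on \(x\) are those between \(\xi_1 - \xi_j\) and \(\eta_1 - \eta_l\), which equal \(x\) or \(2x\). By Plackett's identity \cite{Plackett}, the derivative of an orthant probability with respect to an off-diagonal covariance is the integral of the density over the face where the two corresponding coordinates vanish. Hence \(s_k\) is smooth on \((-1,1)\) with \(s_k' > 0\).

For \(x \leqslant -\frac12\), the event above forces \(0 \leqslant \xi_1 - \xi_j \leqslant 2 \sqrt{1 - x^2} \, |\zeta_1 - \zeta_j|\) for all \(j \geqslant 2\). The vector \((\xi_1 - \xi_j)_{j \geqslant 2}\) has a bounded density and is independent of \(\zeta\). Therefore
\begin{equation}
	s_k(-1 + \delta) = O(\delta^{(k-1)/2}) = O(\delta^{3/2}).
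	\label{eqn:antipodal}
\end{equation}

Suppose that \(C\) is a center. No matrix of \(\SR\) has all its off-diagonal entries equal to \(-1\), so we may assume \(C_{12} > 0\). Choose unit vectors \(u_1, u_3, u_4\) with sum zero, let \(u_2 = -u_1\), and let \(u_5, \dots, u_n\) be orthonormal and orthogonal to these. Their Gram matrix \(X\) has the kernel vector \(v = (1, -1, 2, 2, 0, \dots, 0)^T\). Apart from \(X_{12} = X_{21} = -1\), its off-diagonal entries lie in \([-\frac12, \frac12]\).

Let \(X^\varepsilon \in \SR\) satisfy \(\mathbf{s}_k(X^\varepsilon) = (1 - \varepsilon) \mathbf{s}_k(X) + \varepsilon C\), and write \(X^\varepsilon_{12} = -1 + \delta\). Since \(s_k(-1 + \delta) = \varepsilon C_{12}\), estimate (\ref{eqn:antipodal}) gives \(\delta \geqslant c \, \varepsilon^{2/3}\) for some \(c > 0\). Outside the positions \((1,2)\) and \((2,1)\), the entries of \(X^\varepsilon - X\) are \(O(\varepsilon)\), because \(s_k' > 0\). Thus
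\[
	v^T X^\varepsilon v = -2\delta + O(\varepsilon) < 0
\]
for small \(\varepsilon > 0\), which contradicts \(X^\varepsilon \succeq 0\).
\end{proof}

Theorem \ref{thm:centers} does not give the exact set of centers for \(d \geqslant 3\). We leave this open, along with the size \(n = 3\) in the cyclic cases and for \(d = 2\).

\begin{thebibliography}{99}

\bibitem{Ageron}
R. Ageron. Trigonometric approximation of the Max-Cut polytope is star-like. arXiv:2107.00574, 2021.

\bibitem{AN}
K. B. Athreya and P. E. Ney. \textit{Branching Processes}. Springer, 1972.

\bibitem{BOV}
J. Bri\"et, F. M. de Oliveira Filho, and F. Vallentin. Grothendieck inequalities for semidefinite programs with rank constraint. \textit{Theory of Computing}, 10:77--105, 2014. arXiv:1011.1754.

\bibitem{FJ}
A. Frieze and M. Jerrum. Improved approximation algorithms for MAX \(k\)-CUT and MAX BISECTION. \textit{Algorithmica}, 18:67--81, 1997.

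\bibitem{GW}
M. X. Goemans and D. P. Williamson. Approximation algorithms for MAX-3-CUT and other problems via complex semidefinite programming. \textit{J. Comput. System Sci.}, 68:442--470, 2004.

\bibitem{Haagerup}
U. Haagerup. A new upper bound for the complex Grothendieck constant. \textit{Israel J. Math.}, 60:199--224, 1987.

\bibitem{Hansen}
P. R. Hansen. The cut polytope inside the elliptope: the geometry of Kendall and Pearson correlation matrices. arXiv:2612.47577, 2026.

\bibitem{Hirschfeld}
B. Hirschfeld. \textit{Approximative L\"osungen des Max-Cut-Problems mit semidefiniten Programmen}. PhD thesis, Heinrich-Heine-Universit\"at D\"usseldorf, 2004.

\bibitem{Kaluza}
T. Kaluza. \"Uber die Koeffizienten reziproker Potenzreihen. \textit{Math. Z.}, 28:161--170, 1928.

\bibitem{KSK}
J. G. Kemeny, J. L. Snell, and A. W. Knapp. \textit{Denumerable Markov Chains}. Springer, second edition, 1976.

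\bibitem{Nesterov}
Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \textit{Optim. Methods Softw.}, 9:141--160, 1998.

\bibitem{Plackett}
R. L. Plackett. A reduction formula for normal multivariate integrals. \textit{Biometrika}, 41:351--360, 1954.

\bibitem{Schur}
I. Schur. Bemerkungen zur Theorie der beschr\"ankten Bilinearformen mit unendlich vielen Ver\"anderlichen. \textit{J. Reine Angew. Math.}, 140:1--28, 1911.

\bibitem{SSA}
L. Sinjorgo, R. Sotirov, and M. F. Anjos. Cuts and semidefinite liftings for the complex cut polytope. arXiv:2402.04731, 2024.

\bibitem{ZH}
S. Zhang and Y. Huang. Complex quadratic optimization and semidefinite programming. \textit{SIAM J. Optim.}, 16:871--890, 2006.

\end{thebibliography}

\end{document}
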